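\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PX}{\mathcal{P}(\mathsf{X})}
\newcommand{\PY}{\mathcal{P}(\mathcal{Y})}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathtt{T}_{\alpha,p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\der}[2]{\tfrac{\mathrm{d}#1}{\mathrm{d}#2}}
\def\thesubsection{\thesection.\arabic{subsection}}
\def\thesubsectiondis{\thesectiondis\arabic{subsection}.}
\title{The Augustin Capacity and Center Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Nakibo\u{g}lu's minimax theorem for the Augustin capacity. It covers every positive finite order, every channel, and every non-empty convex set of finitely supported input distributions. When the capacity is finite, it yields the unique Augustin center and the convergence to that center, in total variation, of the Augustin means along any capacity approaching sequence. The proof rests on one observation: a suitable power mean of two output distributions does at least as well as their average performance, yet has total mass less than one if they differ. No compactness argument, fixed point operator, or reduction to finite input sets is used. Short separate proofs are given for the fixed point characterization of the Augustin mean and for the van Erven-Harremo\"{e}s bound. Under measurability and integrability hypotheses, the main argument is shown to apply to general input distributions and to Lagrangian cost terms.
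\end{abstract}

\tableofcontents

\section{Introduction}
The Shannon capacity of a channel $W$ is the value of a game. One player picks an input distribution $p$, the other picks an output distribution $q$, and the payoff is the average under $p$ of the Kullback-Leibler divergence between $W(x)$ and $q$. Kemperman \cite{kemperman74} showed for arbitrary channels that the order of play is immaterial, and that the second player has exactly one optimal move if the value is finite.

With the order $\alpha$ R\'{e}nyi divergence in the payoff, the best reply to $p$ is called the Augustin mean, and the resulting payoff is called the Augustin information \cite{augustin78}, \cite{csiszar95}, \cite{nakiboglu19}. The main theorem of Nakibo\u{g}lu's study of these quantities, \cite[Thm. 1]{nakiboglu19}, extends Kemperman's result to all positive orders and all convex constraint sets $\A$:
\begin{align*}
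\sup_{p\in\A}\inf_{q}\sum\nolimits_{x}p(x)D_{\alpha}(W(x)\|q)
=\inf_{q}\sup_{p\in\A}\sum\nolimits_{x}p(x)D_{\alpha}(W(x)\|q).
\end{align*}
The common value is the Augustin capacity. If it is finite, the infimum on the right is attained at a single point, the Augustin center, and the Augustin means of any capacity approaching sequence converge to that point.

The obstacle to proving this is that the output distributions do not, in general, form a compact set. In \cite{nakiboglu19} the Augustin mean is therefore constructed as a fixed point of a nonlinear operator, with one compactness argument for $\alpha<1$ and another for $\alpha>1$. The theorem is then proved for finite input sets and extended by exhaustion.

We replace all of this by the following inequality, in which $D_{\alpha}(W\|q|p)$ is the payoff and $I_{\alpha}(p;W)$ is its infimum over $q$:
\begin{align*}
D_{\alpha}(W\|q_{0}|p)+D_{\alpha}(W\|q_{1}|p)\geq 2I_{\alpha}(p;W)+\tfrac{\alpha\wedge1}{8}\norm{q_{0}-q_{1}}^{2}.
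\end{align*}
It holds for any two output distributions, and it can be proved before anything is known about minimizers. One forms a power mean of $q_{0}$ and $q_{1}$ whose payoff is at most the average of theirs. This measure is short of mass wherever $q_{0}$ and $q_{1}$ disagree, and normalizing it lowers the payoff by a quadratic term. Thus nearly optimal replies are close to one another, and both the mean and the center arise as limits of Cauchy sequences.

We fix the notation in \S\ref{sec:notation} and the model in \S\ref{sec:model}. In \S\ref{sec:previous} we separate what is borrowed from what is added. The complete proof of the main theorem consists of Lemmas \ref{lem:lsc}, \ref{lem:power}, \ref{lem:mean} and Theorem \ref{thm:minimax}, which are proved in Appendices \ref{app:divergence} and \ref{app:main}.

\subsection{Notational Conventions}\label{sec:notation}
We write $\PY$ for the set of probability measures on a measurable space $(\mathsf{Y},\mathcal{Y})$, and $\PX$ for the set of finitely supported probability mass functions on a set $\X$. Sums weighted by $p\in\PX$ run over the support of $p$. The symbols $\prec$ and $\sim$ denote absolute continuity and equivalence, $\wedge$ and $\vee$ denote minimum and maximum, and $\E_{w}$ denotes expectation under $w$.

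The total variation norm $\norm{\cdot}$ is the $L^{1}$ norm of the density with respect to any dominating measure. All limits of measures are taken in this norm. The space $\PY$ is complete, because any sequence $\{q_{n}\}$ in it is dominated by $\nu=\sum_{n}2^{-n}q_{n}$ and $L^{1}(\nu)$ is complete.

For $w\in\PY$ and a finite measure $\mu$, we write $\der{\mu}{w}$ for the density of the part of $\mu$ that is absolutely continuous in $w$. Thus $\der{\mu}{w}=\der{\mu}{\nu}/\der{w}{\nu}$ holds $w$-a.s. for any finite $\nu$ dominating both measures.

The order $\alpha$ is always a number in $(0,\infty)$, and we put
\begin{align*}
\kappa\triangleq\tfrac{\alpha\wedge1}{8}.
\end{align*}

\subsection{Channel Model}\label{sec:model}
A \emph{channel} is any function $W:\X\to\PY$. Neither the input set $\X$ nor the output space $(\mathsf{Y},\mathcal{Y})$ is restricted, and the measures $W(x)$ need not have a common dominating measure. Input distributions belong to $\PX$, except in \S\ref{sec:general}. A \emph{constraint set} is a non-empty set of input distributions. The output distribution induced by $p\in\PX$ is $\bar{q}_{p}\triangleq\sum_{x}p(x)W(x)$.

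\subsection{Previous Work and Main Contributions}\label{sec:previous}
Theorem \ref{thm:minimax} is due to Nakibo\u{g}lu \cite[Thm. 1]{nakiboglu19}. Before that, Augustin \cite[Lemma 34.7]{augustin78} had treated cost constraints for $\alpha\leq1$. The unconstrained case had been treated by Csisz\'{a}r \cite[Proposition 1]{csiszar95} for finite input and output sets, and by van Erven and Harremo\"{e}s \cite[Thm. 34]{ervenH14} for finite output sets. Our contribution is the proof, which invokes no result from these works.

\begin{enumerate}[{\bf I.}]
\item \emph{The Augustin mean.} In \cite[Lemma 13]{nakiboglu19} the mean is obtained for $\alpha<1$ by showing that an orbit of the Augustin operator is totally bounded. For $\alpha>1$ it is obtained from a dual maximization over channels, using uniform integrability and compactness for setwise convergence. In both cases the growth of the payoff away from the mean is deduced from the fixed point property.

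The closest work to ours is that of Cheng and Nakibo\u{g}lu \cite{chengN21}. They express the payoff as a convex, lower semicontinuous functional on a uniformly convex space and obtain the mean from the Banach-Saks property. The idea of using uniform convexity in this problem is theirs. What we add is the explicit two point inequality of Lemma \ref{lem:mean}. It gives existence, uniqueness, and quadratic growth at once, with a constant that depends only on $\alpha$. Neither the Banach-Saks property nor the fixed point property is needed.

\item \emph{Power means.} Van Erven and Harremo\"{e}s used power means of densities, in the first argument of the divergence, for their Pythagorean inequality \cite[Thm. 14]{ervenH14}. For $\alpha<1$ our power mean is their mixture of order $1-\alpha$, left unnormalized. Kumar and Sason \cite[Thm. 1]{kumarS16} used these mixtures to construct forward projections, by a Cauchy sequence argument for orders above one and by the Banach-Alaoglu theorem for orders below one. The use of a parallelogram law to make minimizing sequences Cauchy is familiar from Hilbert spaces and from Csisz\'{a}r's work on $I$-projections \cite{csiszar75}. Lemma \ref{lem:power} supplies such a law for the second argument and for every order.

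\item \emph{The Augustin center.} The proof in \cite{nakiboglu19} follows Kemperman: it finds optimal input distributions on finite input sets \cite[Lemma 19]{nakiboglu19}, perturbs them, and lets the input sets grow. We perturb nearly optimal input distributions instead, with a weight that is large compared with their gap to the capacity. This is the method of Tops{\o}e for maximum entropy games \cite{topsoe79}, see also \cite{harremoesT01}. Lemma \ref{lem:mean} takes the place of the exact identity for the Kullback-Leibler divergence used there.

\item \emph{Complements.} Lemmas \ref{lem:fixed} and \ref{lem:EHB} recover \cite[Lemma 13-(b,c,d)]{nakiboglu19} and \cite[Lemma 21]{nakiboglu19}, so the shorter route gives up none of these results. The Jensen argument for Lemma \ref{lem:fixed}-(b) is taken from \cite{augustin78} and \cite{nakiboglu19}. For the convergence of Augustin's iteration when $\alpha<1$, we use a contraction estimate in place of total boundedness. Linear convergence of this iteration is known for finite alphabets: for $\alpha<1$ it follows from the work of Cheung, Cole, and Tao on Fisher markets \cite{cheungCT18}, as pointed out in \cite{chuTL25}, see also \cite{tsaiWCL24}.
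\end{enumerate}

\section{Preliminaries}
\subsection{The R\'{e}nyi Divergence}
\begin{definition}
Let $w\in\PY$, let $\mu$ be a finite measure, and let $z=\der{\mu}{w}$. \emph{The order $\alpha$ R\'{e}nyi divergence} is
\begin{align*}
D_{\alpha}(w\|\mu)\triangleq
\begin{cases}
\tfrac{1}{\alpha-1}\ln\E_{w}[z^{1-\alpha}] &\alpha\neq1\\
-\E_{w}[\ln z] &\alpha=1
\end{cases}
\end{align*}
with the conventions $\ln0=-\infty$ and, for $\alpha>1$, $0^{1-\alpha}=\infty$.
\end{definition}
This is the usual definition, written with $w$ as the reference measure. The divergence is nonincreasing in $\mu$ and vanishes at $\mu=w$. Jensen's inequality gives $D_{\alpha}(w\|\mu)\geq-\ln\E_{w}[z]\geq-\ln\norm{\mu}$, so it is non-negative when $\norm{\mu}\leq1$. We allow unnormalized $\mu$ in order to use the scaling rule
\begin{align}
\label{eq:scale}
D_{\alpha}(w\|\gamma\mu)&=D_{\alpha}(w\|\mu)-\ln\gamma &&\forall\gamma>0.
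\end{align}
The next lemma is a well known special case of \cite[Thm. 15]{ervenH14}. We include its short proof.

\begin{lemma}\label{lem:lsc}
For any $w\in\PY$, the function $q\mapsto D_{\alpha}(w\|q)$ is lower semicontinuous on $\PY$ for the total variation norm.
\end{lemma}

\subsection{Power Means of Measures}
\begin{definition}\label{def:power}
Let $\mu_{0}$ and $\mu_{1}$ be finite measures with densities $f_{0}$ and $f_{1}$ with respect to a finite measure $\nu$. For $t\in(0,1)$, their \emph{power mean} $\mu_{t}$ is the measure with density
\begin{align}
\label{eq:power}
f_{t}\triangleq
\begin{cases}
\left((1-t)f_{0}^{1-\alpha}+tf_{1}^{1-\alpha}\right)^{\frac{1}{1-\alpha}} &\alpha<1\\
f_{0}^{1-t}f_{1}^{t} &\alpha\geq1
\end{cases}.
\end{align}
\end{definition}
The measure $\mu_{t}$ is finite because $f_{t}\leq f_{0}\vee f_{1}$. Since \eqref{eq:power} is homogeneous of degree one, $\mu_{t}$ does not depend on $\nu$. For the same reason, \eqref{eq:power} also expresses $\der{\mu_{t}}{w}$ in terms of $\der{\mu_{0}}{w}$ and $\der{\mu_{1}}{w}$ for every $w\in\PY$.

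\begin{lemma}\label{lem:power}
Let $\mu_{0}$ and $\mu_{1}$ be finite measures.
\begin{enumerate}[(a)]
\item $D_{\alpha}(w\|\mu_{t})\leq(1-t)D_{\alpha}(w\|\mu_{0})+tD_{\alpha}(w\|\mu_{1})$ for all $w\in\PY$ and $t\in(0,1)$.
\item If $\mu_{0},\mu_{1}\in\PY$, then $\norm{\mu_{1/2}}\leq1-\tfrac{\kappa}{2}\norm{\mu_{0}-\mu_{1}}^{2}$.
\end{enumerate}
\end{lemma}
Part (a) also holds for the arithmetic mean, which saves no mass. What matters in part (b) is that the saving does not involve $w$. It therefore survives averaging over any input distribution.

\section{The Augustin Information}
In \S\ref{sec:mean} we obtain the Augustin mean and the one estimate that the main theorem requires. In \S\ref{sec:fixed}, which is not used in the rest of the paper, we derive the finer properties of the mean from its minimality.

\subsection{Existence of a Unique Augustin Mean}\label{sec:mean}
\begin{definition}
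For a channel $W$, an input distribution $p\in\PX$, and a finite measure $\mu$, \emph{the conditional R\'{e}nyi divergence} and \emph{the Augustin information} of order $\alpha$ are
\begin{align*}
D_{\alpha}(W\|\mu|p)&\triangleq\sum\nolimits_{x}p(x)D_{\alpha}(W(x)\|\mu),
&I_{\alpha}(p;W)&\triangleq\inf\nolimits_{q\in\PY}D_{\alpha}(W\|q|p).
\end{align*}
\end{definition}
The information is non-negative. It is finite because $p(x)W(x)\leq\bar{q}_{p}$ implies $D_{\alpha}(W(x)\|\bar{q}_{p})\leq-\ln p(x)$. Normalizing $\mu$ and using \eqref{eq:scale}, we get
\begin{align}
\label{eq:mass}
D_{\alpha}(W\|\mu|p)\geq I_{\alpha}(p;W)-\ln\norm{\mu}
\end{align}
for every finite measure $\mu$. For $\mu=0$ both sides are infinite.

\begin{lemma}\label{lem:mean}
For any $\alpha\in(0,\infty)$, channel $W$, and $p\in\PX$,
\begin{align}
\label{eq:twopoint}
D_{\alpha}(W\|q_{0}|p)+D_{\alpha}(W\|q_{1}|p)&\geq2I_{\alpha}(p;W)+\kappa\norm{q_{0}-q_{1}}^{2}&&\forall q_{0},q_{1}\in\PY.
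\end{align}
The infimum defining $I_{\alpha}(p;W)$ is attained at exactly one point $q_{\alpha,p}\in\PY$, the Augustin mean, and
\begin{align}
\label{eq:growth}
D_{\alpha}(W\|q|p)&\geq I_{\alpha}(p;W)+\kappa\norm{q-q_{\alpha,p}}^{2}&&\forall q\in\PY.
\end{align}
\end{lemma}

\subsection{Augustin Mean as a Fixed Point}\label{sec:fixed}
\begin{definition}
Let $p\in\PX$ and $\mathcal{Q}_{\alpha,p}\triangleq\{q\in\PY:D_{\alpha}(W\|q|p)<\infty\}$. For $q\in\mathcal{Q}_{\alpha,p}$ and $x$ in the support of $p$, \emph{the tilted probability measure} $W_{\alpha}^{q}(x)\prec W(x)$ and \emph{the Augustin operator} are given by
\begin{align*}
\der{W_{\alpha}^{q}(x)}{W(x)}&\triangleq e^{(1-\alpha)D_{\alpha}(W(x)\|q)}\left(\der{q}{W(x)}\right)^{1-\alpha},
&\T(q)&\triangleq\sum\nolimits_{x}p(x)W_{\alpha}^{q}(x).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:fixed}
Let $\alpha\in(0,\infty)$, let $W$ be a channel, and let $p\in\PX$.
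\begin{enumerate}[(a)]
\item $\T(q_{\alpha,p})=q_{\alpha,p}$ and $q_{\alpha,p}\sim\bar{q}_{p}$.
\item The Augustin mean is the only $u\in\mathcal{Q}_{\alpha,p}$ with $\T(u)=u$ and $\bar{q}_{p}\prec u$. For $\alpha\geq1$ the last condition can be dropped. Moreover,
\begin{align*}
D_{\alpha\wedge1}(q_{\alpha,p}\|q)\leq D_{\alpha}(W\|q|p)-I_{\alpha}(p;W)&\leq D_{\alpha\vee1}(q_{\alpha,p}\|q)&&\forall q\in\PY.
\end{align*}
\item Let $\alpha<1$. If $q\in\PY$ and $D_{1}(q_{\alpha,p}\|q)<\infty$, then $q\in\mathcal{Q}_{\alpha,p}$,
\begin{align*}
D_{1}(q_{\alpha,p}\|\T(q))\leq(1-\alpha)D_{1}(q_{\alpha,p}\|q),
\end{align*}
and the iterates $\T^{j}(q)$ converge to $q_{\alpha,p}$. The finiteness hypothesis holds whenever $q\geq\gamma\bar{q}_{p}$ for some $\gamma>0$.
\end{enumerate}
\end{lemma}
The last condition is met by all the starting points considered in \cite{nakiboglu19}. These include $\bar{q}_{p}$ and the R\'{e}nyi mean, whose density is proportional to $(\sum_{x}p(x)(\der{W(x)}{\nu})^{\alpha})^{1/\alpha}$. Lemma \ref{lem:fixed} is proved in Appendix \ref{app:rest}.

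\section{The Augustin Capacity}
We state the main theorem in \S\ref{sec:center}. In \S\ref{sec:general} we record a more general setting in which its proof remains valid.

\subsection{Existence of a Unique Augustin Center}\label{sec:center}
\begin{definition}
\emph{The order $\alpha$ Augustin capacity} of $W$ for a constraint set $\A\subset\PX$ is
\begin{align*}
C_{\alpha,W,\A}\triangleq\sup\nolimits_{p\in\A}I_{\alpha}(p;W).
\end{align*}
\end{definition}

\begin{theorem}[{\cite[Thm. 1]{nakiboglu19}}]\label{thm:minimax}
Let $\alpha\in(0,\infty)$, let $W:\X\to\PY$ be a channel, and let $\A\subset\PX$ be non-empty and convex. Then
\begin{align}
\label{eq:minimax}
\sup_{p\in\A}\inf_{q\in\PY}D_{\alpha}(W\|q|p)=\inf_{q\in\PY}\sup_{p\in\A}D_{\alpha}(W\|q|p).
\end{align}
Suppose further that $C_{\alpha,W,\A}<\infty$. Then exactly one $q_{\alpha,W,\A}\in\PY$, the Augustin center, satisfies
\begin{align}
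\label{eq:center}
\sup\nolimits_{p\in\A}D_{\alpha}(W\|q_{\alpha,W,\A}|p)=C_{\alpha,W,\A}.
\end{align}
In this case, whenever $p_{n}\in\A$ and $I_{\alpha}(p_{n};W)\to C_{\alpha,W,\A}$, the Augustin means $q_{\alpha,p_{n}}$ form a Cauchy sequence in total variation with limit $q_{\alpha,W,\A}$.
\end{theorem}

The proof applies \eqref{eq:growth} to mixtures of two input distributions. Equal weights give the Cauchy property. Very unequal weights show that the limit satisfies \eqref{eq:center}.

Up to this point only the power mean with $t=1/2$ is needed. Letting $t$ tend to zero instead gives the van Erven-Harremo\"{e}s bound, in the form obtained in \cite[Lemma 21]{nakiboglu19}.

\begin{lemma}\label{lem:EHB}
Let $\A\subset\PX$ be a constraint set with $C_{\alpha,W,\A}<\infty$, and suppose that $q_{\alpha,W,\A}\in\PY$ satisfies \eqref{eq:center}. Then
\begin{align*}
\sup\nolimits_{p\in\A}D_{\alpha}(W\|q|p)&\geq C_{\alpha,W,\A}+D_{\alpha\wedge1}(q_{\alpha,W,\A}\|q)&&\forall q\in\PY.
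\end{align*}
\end{lemma}
The proof, in Appendix \ref{app:rest}, differentiates along a mixture in the manner of \cite[Thm. 14]{ervenH14}.

\subsection{Cost Functions and General Input Distributions}\label{sec:general}
Let $\mathcal{X}$ be a $\sigma$-algebra on $\X$ for which $x\mapsto D_{\alpha}(W(x)\|q)$ is measurable for every $q\in\PY$. Then $D_{\alpha}(W\|q|p)$ and $I_{\alpha}(p;W)$ are defined for every probability measure $p$ on $(\X,\mathcal{X})$, with an integral in place of the sum.

\begin{theorem}\label{thm:general}
Under this measurability hypothesis, Lemma \ref{lem:mean} holds for every probability measure $p$ on $(\X,\mathcal{X})$ with $I_{\alpha}(p;W)<\infty$. Let $\A$ be a non-empty convex set of probability measures on $(\X,\mathcal{X})$, and let $\rho:\X\to\mathbb{R}$ be integrable under each of them. Then Theorem \ref{thm:minimax} holds for $\A$ after $\E_{p}[\rho]$ is subtracted from $D_{\alpha}(W\|q|p)$ and from $I_{\alpha}(p;W)$ throughout, including in the definition of the capacity.
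\end{theorem}

If $\mathcal{X}$ is the power set, $\A=\PX$, and $\rho$ is the inner product of a Lagrange multiplier with a cost function, this is the Augustin-Legendre minimax theorem \cite[Thm. 2]{nakiboglu19}. The measurability hypothesis also holds if $W$ is a transition probability and $\mathcal{Y}$ is countably generated \cite[Lemma 37]{nakiboglu19}. In that setting the existence and uniqueness of the mean were established in \cite{chengN21}. Theorem \ref{thm:general} is proved in Appendix \ref{app:rest}.

\section{Discussion}
Apart from being bounded below, the payoff enters the proof of Theorem \ref{thm:minimax} through three properties. It is affine in $p$, it is lower semicontinuous in $q$, and it satisfies \eqref{eq:twopoint} with a constant that does not depend on $p$. The cases $\alpha<1$, $\alpha=1$, and $\alpha>1$ are distinguished only in the elementary Lemmas \ref{lem:lsc} and \ref{lem:power}.

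The logical order of \cite{nakiboglu19} is thereby reversed. There the fixed point is constructed first and shown to be a minimizer afterward. Here the minimizer comes first, and the fixed point equation is its first order condition. We have not optimized $\kappa$, since any positive constant suffices and the sharper bounds follow from Lemmas \ref{lem:fixed} and \ref{lem:EHB}. The other topics of \cite{nakiboglu19}, such as the dependence on the order, the variational forms, and the R\'{e}nyi-Gallager quantities, are not revisited here.

\appendix
\def\thesubsection{\Alph{subsection}}
\def\thesubsectiondis{\Alph{subsection}.}

\subsection{Proofs of Lemmas on the R\'{e}nyi Divergence}\label{app:divergence}

\begin{proof}[Proof of Lemma \ref{lem:lsc}]
Let $q_{n}\to q$, $z_{n}=\der{q_{n}}{w}$, and $z=\der{q}{w}$. Then $\E_{w}|z_{n}-z|\leq\norm{q_{n}-q}\to0$. Pass to a subsequence along which $D_{\alpha}(w\|q_{n})$ tends to its limit inferior and $z_{n}\to z$ holds $w$-a.s. Apply Fatou's lemma to the non-negative functions
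\begin{align*}
&z_{n}^{1-\alpha}\quad\text{if }\alpha>1,
&&z_{n}-\ln z_{n}\quad\text{if }\alpha=1,
&&1+z_{n}-z_{n}^{1-\alpha}\quad\text{if }\alpha<1.
\end{align*}
Since $\E_{w}[z_{n}]\to\E_{w}[z]\leq1$, in each case we obtain $D_{\alpha}(w\|q)\leq\lim_{n}D_{\alpha}(w\|q_{n})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:power}]~
\begin{enumerate}[(a)]
\item We may assume that the right hand side is finite. Let $z_{t}=\der{\mu_{t}}{w}$. For $\alpha=1$ the claim follows from $\ln z_{t}=(1-t)\ln z_{0}+t\ln z_{1}$. For $\alpha\neq1$ let $a_{t}=\E_{w}[z_{t}^{1-\alpha}]$. If $\alpha<1$, then
\begin{align*}
a_{t}=(1-t)a_{0}+ta_{1}\geq a_{0}^{1-t}a_{1}^{t}.
\end{align*}
If $\alpha>1$, then $a_{t}\leq a_{0}^{1-t}a_{1}^{t}$ by H\"{o}lder's inequality. In both cases take logarithms and divide by $\alpha-1$.

\item Take $\nu=(\mu_{0}+\mu_{1})/2$, so that $f_{0}=1+h$ and $f_{1}=1-h$ with $|h|\leq1$. If $\alpha\geq1$, then $f_{1/2}=\sqrt{1-h^{2}}\leq e^{-h^{2}/2}$. If $\alpha<1$, then $\binom{1-\alpha}{k}<0$ for every even $k\geq2$, so the binomial series gives
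\begin{align*}
f_{1/2}^{1-\alpha}=\tfrac{(1+h)^{1-\alpha}+(1-h)^{1-\alpha}}{2}\leq1-\tfrac{\alpha(1-\alpha)}{2}h^{2}\leq e^{-\alpha(1-\alpha)h^{2}/2}.
\end{align*}
Since $e^{-y}\leq1-y/2$ on $[0,1]$, for every order we have
\begin{align*}
f_{1/2}\leq e^{-(\alpha\wedge1)h^{2}/2}\leq1-2\kappa h^{2}.
\end{align*}
Integrate with respect to $\nu$ and use $\E_{\nu}[h^{2}]\geq(\E_{\nu}|h|)^{2}=\tfrac{1}{4}\norm{\mu_{0}-\mu_{1}}^{2}$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of the Existence of the Augustin Mean and Center}\label{app:main}
From here on we abbreviate $L(p,q)=D_{\alpha}(W\|q|p)$, $I(p)=I_{\alpha}(p;W)$, $C=C_{\alpha,W,\A}$, and $q_{p}=q_{\alpha,p}$.

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $\mu$ be the power mean of $q_{0}$ and $q_{1}$ with $t=1/2$. By Lemma \ref{lem:power}-(a), \eqref{eq:mass}, and Lemma \ref{lem:power}-(b), in that order,
\begin{align*}
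\tfrac{1}{2}L(p,q_{0})+\tfrac{1}{2}L(p,q_{1})\geq L(p,\mu)\geq I(p)-\ln\norm{\mu}\geq I(p)+\tfrac{\kappa}{2}\norm{q_{0}-q_{1}}^{2}.
\end{align*}
This is \eqref{eq:twopoint}. As $I(p)$ is finite, \eqref{eq:twopoint} shows that any minimizing sequence for $L(p,\cdot)$ is Cauchy. Its limit $q_{p}\in\PY$ is a minimizer by Lemma \ref{lem:lsc}. Setting $q_{0}=q_{p}$ in \eqref{eq:twopoint} gives \eqref{eq:growth}, which implies uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Since $L(p,q)\geq I(p)$, every $q\in\PY$ satisfies $\sup_{p\in\A}L(p,q)\geq C$. This settles the case $C=\infty$. Assume $C<\infty$, and call a sequence $\{p_{n}\}\subset\A$ \emph{maximizing} if $I(p_{n})\to C$.
\begin{enumerate}[(i)]
\item \emph{The means of all maximizing sequences converge to one point $q_{*}$:}
Let $p,p'\in\A$ and let $r$ be the Augustin mean of $(p+p')/2\in\A$. By \eqref{eq:growth},
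\begin{align*}
2C\geq L(p,r)+L(p',r)\geq I(p)+I(p')+\kappa\left(\norm{r-q_{p}}^{2}+\norm{r-q_{p'}}^{2}\right).
\end{align*}
The triangle inequality then gives
\begin{align*}
\tfrac{\kappa}{2}\norm{q_{p}-q_{p'}}^{2}\leq(C-I(p))+(C-I(p')).
\end{align*}
Hence the means of each maximizing sequence form a Cauchy sequence, and any two such Cauchy sequences have the same limit $q_{*}\in\PY$.

\item \emph{$L(p,q_{*})\leq C$ for every $p\in\A$:}
For $n\geq2$ choose $p_{n}\in\A$ with $I(p_{n})\geq C-n^{-2}$. Let $r_{n}$ be the Augustin mean of $p_{n}'=(1-\frac{1}{n})p_{n}+\frac{1}{n}p\in\A$. Then
\begin{align}
\label{eq:perturb}
C\geq I(p_{n}')=(1-\tfrac{1}{n})L(p_{n},r_{n})+\tfrac{1}{n}L(p,r_{n})\geq C-\tfrac{1}{n^{2}}+\tfrac{1}{n}\left(L(p,r_{n})-C\right).
\end{align}
Since $L(p,r_{n})\geq0$, \eqref{eq:perturb} shows that $\{p_{n}'\}$ is maximizing, so $r_{n}\to q_{*}$ by (i). It also shows that $L(p,r_{n})\leq C+\frac{1}{n}$. Thus $L(p,q_{*})\leq C$ by Lemma \ref{lem:lsc}. This proves \eqref{eq:minimax}, and \eqref{eq:center} for $q_{\alpha,W,\A}=q_{*}$.

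\item \emph{No other point satisfies \eqref{eq:center}:}
Suppose that $\sup_{p\in\A}L(p,q)=C$, and let $\{p_{n}\}$ be maximizing. Then $\kappa\norm{q-q_{p_{n}}}^{2}\leq C-I(p_{n})\to0$ by \eqref{eq:growth}, so $q=q_{*}$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of the Complementary Results}\label{app:rest}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Throughout, $x$ is in the support of $p$. If $\alpha\geq1$ and $u\in\mathcal{Q}_{\alpha,p}$, then $\der{u}{W(x)}>0$ holds $W(x)$-a.s. for each $x$. Hence $\bar{q}_{p}\prec u$ is automatic for these orders.
\begin{enumerate}[(a)]
\item By \eqref{eq:mass}, $u=q_{p}$ minimizes $G(\mu)=L(p,\mu)+\ln\norm{\mu}$ over the non-zero finite measures. For $B\in\mathcal{Y}$ and $\theta\in\mathbb{R}$, let $u_{\theta}$ be obtained by multiplying $u$ by $e^{\theta}$ on $B$. Then
\begin{align*}
D_{\alpha}(W(x)\|u_{\theta})-D_{\alpha}(W(x)\|u)=
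\begin{cases}
\tfrac{1}{\alpha-1}\ln\left(1+(e^{(1-\alpha)\theta}-1)W_{\alpha}^{u}(x)(B)\right)&\alpha\neq1\\
-\theta\,W_{1}^{u}(x)(B)&\alpha=1
\end{cases}
\end{align*}
and $\norm{u_{\theta}}=1+(e^{\theta}-1)u(B)$. The derivative of $G(u_{\theta})$ at $\theta=0$ is therefore $u(B)-\T(u)(B)$, and it must vanish. Thus $u=\T(u)\prec\bar{q}_{p}$.

It remains to prove $\bar{q}_{p}\prec u$ for $\alpha<1$. Suppose that $u(B)=0<w(B)$, where $w=W(x)$ for some $x$. Add $\theta w(\cdot\cap B)$ to $u$, with $\theta>0$. This raises the positive number $\E_{w}[(\der{u}{w})^{1-\alpha}]$ by $\theta^{1-\alpha}w(B)$. So the term of $L(p,u)$ belonging to $x$ drops by at least $b\theta^{1-\alpha}$, for some $b>0$ and all small $\theta$. The other terms do not increase, and the logarithm of the mass increases by at most $\theta$. For small $\theta$ this contradicts the minimality of $G(u)$.

\item Let $u\in\mathcal{Q}_{\alpha,p}$ satisfy $\T(u)=u$ and $\bar{q}_{p}\prec u$. For $q\in\PY$ put
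\begin{align*}
V_{x}&=W_{\alpha}^{u}(x),&z&=\der{q}{u},&\Delta_{x}&=D_{\alpha}(W(x)\|q)-D_{\alpha}(W(x)\|u).
\end{align*}
Then $\sum_{x}p(x)V_{x}=u$. Also $\der{q}{W(x)}=z\der{u}{W(x)}$ holds $W(x)$-a.s., because $W(x)\prec u$. For $\alpha=1$ it follows that $\Delta_{x}=-\E_{V_{x}}[\ln z]$, so $\sum_{x}p(x)\Delta_{x}=D_{1}(u\|q)$. For $\alpha\neq1$ it follows that $(\alpha-1)\Delta_{x}=\ln\E_{V_{x}}[z^{1-\alpha}]$, and two applications of Jensen's inequality give
\begin{align*}
(1-\alpha)\E_{u}[\ln z]\leq\sum\nolimits_{x}p(x)\ln\E_{V_{x}}[z^{1-\alpha}]\leq\ln\E_{u}[z^{1-\alpha}].
\end{align*}
Divide by $\alpha-1$. For every order, we conclude that
\begin{align*}
0\leq D_{\alpha\wedge1}(u\|q)\leq L(p,q)-L(p,u)\leq D_{\alpha\vee1}(u\|q).
\end{align*}
Hence $u$ is the minimizer $q_{p}$. By part (a) the argument applies to $u=q_{p}$, which gives the stated bounds.

\item Keep this notation, with $u=q_{p}$. By part (b), $q\in\mathcal{Q}_{\alpha,p}$, so every $\Delta_{x}$ is finite. The densities $v_{x}=\der{V_{x}}{u}$ satisfy $\E_{u}[v_{x}]=1$, and $\sum_{x}p(x)v_{x}=1$ holds $u$-a.s. By the definition of $\T$ and the convexity of the exponential function,
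\begin{align*}
\der{\T(q)}{u}=z^{1-\alpha}\sum\nolimits_{x}p(x)v_{x}e^{(1-\alpha)\Delta_{x}}\geq z^{1-\alpha}e^{(1-\alpha)\sum_{x}p(x)v_{x}\Delta_{x}}.
\end{align*}
Taking logarithms and integrating with respect to $u$, we get
\begin{align*}
D_{1}(u\|\T(q))\leq(1-\alpha)\left[D_{1}(u\|q)-(L(p,q)-I(p))\right]\leq(1-\alpha)D_{1}(u\|q).
\end{align*}
By induction, \eqref{eq:growth}, and part (b),
\begin{align*}
\kappa\norm{u-\T^{j}(q)}^{2}\leq D_{1}(u\|\T^{j}(q))\leq(1-\alpha)^{j}D_{1}(u\|q)\to0.
\end{align*}
Finally, $v_{x}$ is a constant multiple of $(\der{W(x)}{u})^{\alpha}$, and $p(x)W(x)\leq\bar{q}_{p}$. Thus $1=\sum_{x}p(x)v_{x}\leq K(\der{\bar{q}_{p}}{u})^{\alpha}$ holds $u$-a.s. for some constant $K$. If $q\geq\gamma\bar{q}_{p}$, then $z\geq\gamma K^{-1/\alpha}$ and $D_{1}(u\|q)$ is finite. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:EHB}]
Let $F(\mu)=\sup_{p\in\A}L(p,\mu)$. We may assume that $\Delta=F(q)-C$ is finite. Put $\mu_{0}=q_{\alpha,W,\A}$ and $\mu_{1}=e^{\Delta}q$, so that $F(\mu_{0})=F(\mu_{1})=C$. By \eqref{eq:mass} and Lemma \ref{lem:power}-(a),
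\begin{align*}
C-\ln\norm{\mu_{t}}&\leq F(\mu_{t})\leq C&&\forall t\in(0,1).
\end{align*}
Hence $\norm{\mu_{t}}\geq1=\norm{\mu_{0}}$. In the notation of Definition \ref{def:power}, this says that $(f_{t}-f_{0})/t$ has a non-negative integral.

At each point of $\mathsf{Y}$ the function $t\mapsto f_{t}$ is convex on $[0,1]$. So these difference quotients are at most $f_{1}-f_{0}$, and as $t\downarrow0$ they decrease to
\begin{align*}
g=\begin{cases}
\tfrac{1}{1-\alpha}\left(f_{0}^{\alpha}f_{1}^{1-\alpha}-f_{0}\right)&\alpha<1\\
f_{0}\ln(f_{1}/f_{0})&\alpha\geq1
\end{cases}
\end{align*}
with $g=0$ where $f_{0}=0$. The monotone convergence theorem gives $\int g\,\mathrm{d}\nu\geq0$. In both cases this means that $D_{\alpha\wedge1}(\mu_{0}\|\mu_{1})\leq0$. By \eqref{eq:scale}, $D_{\alpha\wedge1}(q_{\alpha,W,\A}\|q)\leq\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By \eqref{eq:scale}, the function $x\mapsto D_{\alpha}(W(x)\|\mu)$ is measurable and bounded below for every finite measure $\mu$. Thus \eqref{eq:mass} still holds, and Lemma \ref{lem:power}-(a) can be integrated with respect to $p$. Lemma \ref{lem:lsc} and Fatou's lemma show that $L(p,\cdot)$ is lower semicontinuous. The proof of Lemma \ref{lem:mean} uses only these facts and the finiteness of $I(p)$, so the first assertion follows.

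Now subtract $\E_{p}[\rho]$ from $L(p,q)$ and $I(p)$. The payoff remains affine in $p$, while the Augustin means and \eqref{eq:growth} are unchanged. The new capacity $C$ exceeds $-\infty$, and if it is finite then every $p\in\A$ has finite information. The proof of Theorem \ref{thm:minimax} now applies with one change: after \eqref{eq:perturb}, use $L(p,r_{n})\geq-\E_{p}[\rho]$ in place of $L(p,r_{n})\geq0$.
\end{proof}

\end{document}
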